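\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib,algorithm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{Step #1:}}

\begin{document}
\title{\bf\Large Exact Wald Inference for Optimal Policy Evaluation in Online Learning at Minimax Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The value of the optimal policy is not differentiable where actions tie. As a result, no experiment of length $O(T)$ gives an estimator with standard error $T^{-1/2}$ that is asymptotically normal uniformly over environments. We show that this obstacle disappears when the experiment may stop at a random time and its cost is measured by regret. Any learner with a uniform sublinear regret bound can be turned into an estimator of the optimal value whose standardized error has \emph{exactly} the standard normal distribution function on any prescribed bounded range, in finite samples and in every environment. In linear contextual bandits this requires no margin condition, clipping or uniqueness of the optimal action. The expected regret is $O(\sqrt T)$ uniformly in the coefficients for finitely supported contexts and for bounded contexts with a bounded density. Without ties, the experiment is with high probability nearly as short as that of an oracle. Our lower bounds identify the price of calibration. A uniform error $\gamma$ in the distribution function costs expected duration $\Theta(T/\gamma)$, but expected regret only $\Theta(\sqrt T)$, even at $\gamma=0$. Normality on the whole line forces regret linear in $T$.
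\end{abstract}

\section{Introduction}

Whether an online trial should continue often depends on the best outcome that its treatments can deliver, that is, on the value $V^*$ of the optimal policy. \citet{shen} proposed the DREAM method to estimate $V^*$ from a two-armed linear contextual bandit and to report a Wald interval. Their guarantee is asymptotic. It uses forced exploration, and a margin condition that limits near ties between actions. Yet near ties are common in practice, since they arise whenever a treatment has little effect.

This paper asks whether a Wald interval for $V^*$ can be correct in \emph{all} environments, and how much exploration that requires. For any prescribed $T\ge1$ and $z\ge1$, we construct a stopping rule and an estimator $\widehat V$ such that
\begin{equation}\label{exact}
\Pr\nolimits_P\{\sqrt T(\widehat V-V^*)\le y\}=\Phi(y)\qquad\text{for all }|y|\le z\text{ and all environments }P,
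\end{equation}
where $\Phi$ is the standard normal distribution function. The regret has the same order, $\sqrt T$, as is needed merely to estimate $V^*$ to accuracy $T^{-1/2}$.

\subsection{Related Works and Challenges}

The first challenge is nonregularity. \citet{hirano} showed that functionals such as a maximum of means have no regular estimators in the usual fixed-sample asymptotics. Asymptotically normal estimators that allow ties were developed for independent data by \citet{luedtke}, \citet{shi} and \citet{softmax}. For bandit logs, \citet{vpi} recently obtained asymptotic normality for the gain of the best policy in a class over a baseline, with no margin or uniqueness assumption. These limits hold for each fixed environment, and do not give uniform calibration near ties. Concentration inequalities do give uniform coverage, but conservatively and without identifying the law of the error.

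The second challenge is that a learner's bias is unknown and depends on the whole environment. Sequential sampling is known to produce exact pivots for a normal mean \citep{stein} and a Bernoulli mean \citep{huber17}. It has also been used to control the mean squared error for the largest normal mean \citep{blumenthal}. These results rely on a parametric form. Randomized telescoping \citep{rhee,blanchet} removes bias far more generally, but leaves an unknown error distribution. The closest precedent for our method is the theory of Bernoulli factories \citep{keane}. In particular, \citet[Propositions 10 and 22]{nacu} simulate Lipschitz functions of one coin's bias with a running-time tail of order $N^{-1/2}$, and show that uniformly integrable running times force differentiability. Our setting has no coin with a known relation to $V^*$. It offers only estimates that are usually close to $V^*$ and may occasionally be arbitrary.

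The third challenge is cost. We will see that \eqref{exact} forces an infinite expected duration at a tie. It is therefore not clear in advance that the expected regret can stay bounded near one.

\subsection{Our Contributions}

\textbf{First, we characterize when exact Wald inference is possible.} A bounded functional admits estimators satisfying \eqref{exact} if and only if it can be estimated to any accuracy with uniform confidence $2/3$ (Theorem \ref{t1}). The reduction uses the rough estimators as black boxes. For $V^*$, the average reward of a no-regret learner is a sufficient input.

\textbf{Second, we determine the price of exactness.} In linear contextual bandits we obtain expected regret $O(\sqrt T)$, including at ties and near ties, for a broad class of context distributions (Theorem \ref{t2}). Without ties, the sample size can be made to match that of DREAM up to an arbitrarily small excess, with high probability (Theorem \ref{t3}). The regret and the tail of the duration have optimal order, and the restriction to a bounded range in \eqref{exact} is necessary (Theorem \ref{t4}).

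The construction borrows the linear factory of \citet{huber16}, randomized series \citep{nacu,rhee}, the Poisson estimator \citep{beskos}, and coarse-to-fine phase estimation \citep{kitaev}. Its main new step is an identity that expresses the unknown bias of a Fourier transform through observable comparisons at doubling frequencies.

Section \ref{s2} sets up the problem, Section \ref{s3} describes the method, and Section \ref{s4} states the theory. Section \ref{s5} discusses limitations. All proofs are in the appendix.

\section{Problem Formulation}\label{s2}

\subsection{Framework}

An unknown environment $P$ belongs to a known class $\mathcal P$. At step $t$ the learner chooses a policy $\pi_t\in\Pi$ using the history and private randomness. It receives a fresh observation whose law depends only on $(P,\pi_t)$. The observation includes a reward $r_t$ with mean $V(\pi_t)\in[-1,1]$ and variance at most $2$. The target is $V^*=\sup_{\pi\in\Pi}V(\pi)$. A step may be one round of a bandit or one episode of a Markov decision process.

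A \emph{procedure} consists of a learner, a stopping time $\tau$ that is almost surely finite under every $P$, and an output. Its \emph{duration} is $\tau$ and its \emph{regret} is
\[
R=\sum_{t\le\tau}\{V^*-V(\pi_t)\}.
\]

Our main example is the \emph{linear model}. Contexts $x_t$ are i.i.d.\ from an unknown law, there are $K\ge2$ actions, and $\Pi$ contains all randomized policies. The mean reward is $\mu(x,a)=\phi(x,a)^\top\beta$, with known features in $\mathbb R^d$, $0<\|\phi(x,a)\|\le1$ and $\|\beta\|\le1$. Given $(x,a)$, the noise is centered and $1$-subgaussian, with an otherwise arbitrary law. After rescaling, this contains the model of \citet{shen}. Write $\Delta(x,a)=\max_b\mu(x,b)-\mu(x,a)$ and
\[
p_m=\Pr\{2^{-m}<\Delta(x,a)\le2^{1-m}\text{ for some }a\},\qquad S(P)=\sum_{m\ge0}p_m^{1/3}.
\]
The quantity $S(P)$ measures how many scales the gaps occupy, however small those scales are. It enters only our bounds on expected regret.

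\subsection{Bandit Algorithms}\label{s22}

The reduction accepts any learner. For the linear model we use the following relative of inverse gap weighting \citep{foster}, whose regret has no logarithmic factor.

Set $\Lambda_0=I_d$ and $g_0=0$. Given $(\Lambda_k,g_k)$, define
\[
\widehat\mu_k(x,a)=\phi(x,a)^\top\Lambda_k^{-1}g_k,\qquad w_k(x,a)=\|\phi(x,a)\|_{\Lambda_k^{-1}},
\]
\[
s_k(x,a)=\max_b\frac{\widehat\mu_k(x,b)-\widehat\mu_k(x,a)}{w_k(x,b)+w_k(x,a)}.
\]
Epoch $k\ge1$ lasts $4^k$ steps. It plays $a$ with probability proportional to $\{1+s_{k-1}(x,a)\}^{-6}$. With $\phi_t=\phi(x_t,a_t)$ and sums taken over that epoch, the updates are
\[
\Lambda_k=\tfrac12(\Lambda_{k-1}+I_d)+\sum_t\phi_t\phi_t^\top,\qquad g_k=\tfrac12g_{k-1}+\sum_t\phi_tr_t .
\]

\subsection{Calibration Error}

Fix a target standard error $T^{-1/2}$ with $T\ge1$, and a range $z\ge1$. The \emph{calibration error} of a procedure is
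\[
\sup_{P\in\mathcal P}\ \sup_{|y|\le z}\big|\Pr\nolimits_P\{\sqrt T(\widehat V-V^*)\le y\}-\Phi(y)\big|.
\]
The procedure is \emph{$z$-exact} if this error is zero. In that case $\widehat V$ is median unbiased, and every one- or two-sided Wald interval with critical value at most $z$ has exactly its nominal coverage.

\section{Wald Inference by Random Termination}\label{s3}

We call the method \underline{Wa}ld \underline{i}nference by random \underline{t}ermination (WAIT). It makes repeated calls to rough estimators $A_0,A_1,\dots$, where $A_j$ has accuracy of order $2^{-j}$. Every call starts afresh on new data.

From these calls we build a bounded and exactly unbiased estimator of $e^{\ii\omega V^*}$ for each frequency $\omega$. Fourier series and rejection sampling then let us draw from any smooth positive periodic density centered at $V^*$. Such a draw locates $V^*$ modulo the period. A coarse estimator with a known error law selects the period. Because that law is known, its effect can be cancelled in advance.

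Let $\varphi$ be the standard normal density. Let $\psi_v$ be the $\mathcal N(0,v)$ density wrapped modulo $2M$, and put $\psi=\psi_1$. Fix an even smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-z,z]$ and vanishes outside $[-z-1,z+1]$. Fix $\eta\in(0,1/4]$, with default value $1/4$, and put $\rho=(\eta/4)\int_{\mathbb R}(1-\chi)\varphi$. Take $M$ large enough that
\begin{equation}\label{M}
M\ge2(z+1),\qquad 2\Phi(-M/4)\le\rho,\qquad \varphi\ge(1-\eta)\psi\ \text{ on }[-z-1,z+1].
\end{equation}
For $\widetilde Y$ in step (1) of Algorithm \ref{alg}, the function $H(y)=\Pr(|\widetilde Y-\sqrt TV^*-y|\le M)$ is known and does not depend on $P$. Define a $2M$-periodic function by
\begin{equation}\label{f}
f=\chi\varphi/H+\lambda(1-\chi)\psi\quad\text{on }[-M,M],
\end{equation}
where the constant $\lambda$ makes its integral over a period equal to one.

\begin{algorithm}[ht]
\caption{WAIT}\label{alg}
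\textbf{Input:} precision $T$, range $z$, and rough estimators $(A_j)_{j\ge0}$.
\begin{enumerate}
\item[(1)] Draw $Y$ from Lemma \ref{l3} with parameters $\rho$ and $u=\min\{1,M/(4\sqrt T)\}$. Set $\widetilde Y=\sqrt TY+G$, where $G\sim\mathcal N(0,1)$ is independent.
\item[(2)] Using Lemma \ref{l2} and fresh data, draw $\Theta\in[-M,M)$ with density $y\mapsto f(y-\sqrt TV^*)$.
\item[(3)] Let $\sqrt T\,\widehat V$ be the unique point of $\Theta+2M\mathbb Z$ in $[\widetilde Y-M,\widetilde Y+M)$.
\item[(4)] Report $\widehat V\pm z_{\alpha/2}/\sqrt T$, for any $\alpha$ with $z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)\le z$.
\end{enumerate}
\end{algorithm}

\section{Theoretical Results}\label{s4}

Exactness uses only the first assumption below. The second is used to bound costs.

\begin{assumption}[Rough estimation]\label{a1}
For each $j\ge0$ there is a procedure $A_j$ whose output $Z_j$ satisfies $\E_P\min\{2,2^j|Z_j-V^*|\}\le1/50$ for all $P\in\mathcal P$.
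\end{assumption}

\begin{assumption}[Square-root regret]\label{a2}
For a known $B$ and every $n$, some learner with horizon $n$ has expected regret at most $B\sqrt n$ for all $P\in\mathcal P$.
\end{assumption}

The average reward $\bar r_n$ of a learner with horizon $n$ satisfies $\E|\bar r_n-V^*|\le \E R/n+\sqrt{2/n}$. Hence any known uniform sublinear regret bound gives Assumption \ref{a1}. Under Assumption \ref{a2}, we let $A_j$ return the average reward over
\[
n_j=\lceil2500(B+2)^2\rceil\,4^j
\]
steps. Assumption \ref{a2} holds in the linear model by Lemma \ref{l4} below. It also holds without any model for $K$ actions, rewards in $[0,1]$ and a finite class $\Pi$, by Exp4 \citep[Chapter 18]{lattimore}.

\subsection{Unbiased Phases and a Coarse Pivot}

Assumption \ref{a1} is in force in this subsection. For $\omega>0$ let $j(\omega)=\max\{0,\lceil\log_2\omega\rceil\}$. A procedure has \emph{scale $\omega$} if it never calls $A_j$ for $j<j(\omega)$, and calls every other $A_j$ at most $C2^{j(\omega)-j}$ times in expectation, with $C$ absolute.

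\begin{lemma}[Unbiased phase]\label{l1}
For each $\omega>0$, a procedure of scale $\omega$ returns $W_\omega\in\mathbb C$ with $|W_\omega|\le8$ and $\E_PW_\omega=e^{\ii\omega V^*}$ for all $P$.
\end{lemma}

The bound on $W_\omega$ holds surely. This is what lets us pass from expectations to distributions.

\begin{lemma}[Exact sampling]\label{l2}
(i) Let $h\in C^3(\mathbb R)$ have period $2\pi$, with $|h|,|h'''|\le L$. A procedure of scale $\omega$ returns an unbiased estimate of $h(\omega V^*)$ bounded by $CL$, with $C$ absolute.

(ii) Let $\nu$ be a known law and let $0<c<b$. Suppose that for each $y$ we can generate a real unbiased estimate of $h_P(y)\ge c$ that is bounded by $b$. Then we can draw from the law proportional to $h_P\,d\nu$ using at most $19b^2/c^2$ estimates in expectation.
\end{lemma}

\begin{lemma}[Coarse pivot]\label{l3}
For $u\in(0,1]$ and $\rho\in(0,1)$, some procedure returns $Y$ such that $Y-V^*$ has a known symmetric law, the same for all $P$, and $\Pr(|Y-V^*|>u)\le\rho$. It calls $A_j$ at most $C_\rho\log(1+2^{-j}/u)$ times in expectation.
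\end{lemma}

\subsection{Exact Normality of WAIT}

\begin{thm}[Exact Wald inference]\label{t1}
Under Assumption \ref{a1}, WAIT is $z$-exact for all $z,T\ge1$. The number $N_j$ of its calls to $A_j$ satisfies
\begin{equation}\label{calls}
\E_PN_j\le C_z\log(1+2^{-j}\sqrt T).
\end{equation}
Consequently, for any class $\mathcal P$ the following are equivalent.
\begin{enumerate}
\item[(a)] For every $u>0$, some procedure returns $Z$ with $\inf_P\Pr_P(|Z-V^*|\le u)\ge2/3$.
\item[(b)] For all $z,T\ge1$, some procedure is $z$-exact.
\end{enumerate}
These statements remain true if $V^*$ is replaced by any functional $\mathcal P\to[-1,1]$.
\end{thm}

The right side of \eqref{calls} is summable in $j$, so WAIT stops almost surely.

\subsection{Duration, Regret and Efficiency}

\begin{lemma}[Gaps of the selected actions]\label{l4}
In the linear model, the learner of Section \ref{s22} satisfies $\E\Delta(x_t,a_t)^{3/2}\le C_{d,K}\,t^{-3/4}$ for all $t$.
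\end{lemma}

\begin{thm}[Cost of exactness]\label{t2}
(i) Under Assumption \ref{a2}, WAIT satisfies, for all $P$ and all $N,y\ge1$,
\[
\E_P\min(\tau,N)\le C\sqrt{TN},\qquad \Pr\nolimits_P(R>y\sqrt T)\le C\log(2y)/y,
\]
where $C$ depends only on $z$ and $B$.

(ii) In the linear model, with the learner of Section \ref{s22},
\[
\E_PR\le C_{z,d,K}\,S(P)\sqrt T.
\]

(iii) If there are $m$ possible contexts, then $S(P)\le m(K-1)$. If each $\mu(\cdot,a)$ is affine and the context has a bounded density with bounded support, then $S(P)$ is bounded uniformly in $\beta$. If $\Pr\{0<\Delta(x,a)\le u\}\le cu^\alpha$ for all $a,u$ and some $\alpha>0$, then $S(P)\le C_{K,c,\alpha}$.
\end{thm}

Part (i) gives $\tau=O_p(T)$ and $R=O_p(\sqrt T)$ uniformly over the whole class. Part (ii) rests on a balance between two rates. Runs of length $4^j$ are called at a rate proportional to $2^{-j}$, and their worst-case regret is of order $2^j$. Summing the worst cases would give infinity. However, a given gap is expensive only near one scale: shorter runs lose little from it, and longer runs learn to avoid it.

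Call $P$ \emph{tie-free} if almost every context has a unique optimal action. Let $\sigma_*^2$ then be the variance of one reward under the optimal policy. An oracle that averages such rewards needs $\sigma_*^2T$ steps to reach standard error $T^{-1/2}$. The asymptotic variance of DREAM is at least $\sigma_*^2$, with equality when its probability of exploration vanishes \citep[Theorem 3]{shen}.

\begin{thm}[Oracle sample size]\label{t3}
In the linear model, fix $z\ge1$ and $\varepsilon\in(0,1)$. For every $T\ge1$ there is a version of WAIT that is $z$-exact over the entire model, such that for every tie-free $P$,
\[
\limsup_{T\to\infty}\Pr\nolimits_P\{\tau>(\sigma_*^2+\varepsilon)T\}\le\varepsilon .
\]
It satisfies the bounds of Theorem \ref{t2}(i) and $\E_PR\le C\{1+S(P)\}\sqrt T$, with constants depending only on $z,\varepsilon,d,K$.
\end{thm}

\subsection{Lower Bounds}

Let $\mathcal B$ be the class of two-armed Bernoulli bandits whose mean vector has norm at most one. It lies in the linear model with $d=K=2$. Let $P_0\in\mathcal B$ have means $(1/2,1/2)$.

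\begin{thm}[Necessary costs]\label{t4}
Let $T\ge16$, and consider any procedure with calibration error at most $\gamma\le1/24$ on $\mathcal B$.
\begin{enumerate}
\item[(i)] For all $N\ge T$, $\E_{P_0}\min(\tau,N)\ge\sqrt{TN}/6-2\gamma N$. In particular, $\E_{P_0}\tau\ge T/(288\gamma)$, which is infinite if $\gamma=0$.
\item[(ii)] Some $P\in\mathcal B$ has $\E_PR\ge\sqrt T/176$.
\item[(iii)] If the procedure is $z$-exact with $z\le\sqrt T/4$, then some $P\in\mathcal B$ has $\E_PR\ge z\sqrt T/88$. If \eqref{exact} holds for all real $y$, then $\E R\ge T/352$ at the means $(1/2,1/4)$.
\end{enumerate}
\end{thm}

\begin{coro}[Price of calibration]\label{c1}
Let $\mathcal P\supseteq\mathcal B$ be a subclass of the linear model on which $S$ is bounded. Fix $z$, and let $T\ge16$ and $0\le\gamma\le1/24$. Among procedures with calibration error at most $\gamma$,
\[
\inf\sup_P\E_P\tau\asymp T/\gamma,\qquad \inf\sup_P\E_PR\asymp\sqrt T,
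\]
with constants independent of $T$ and $\gamma$. A single procedure attains both orders.
\end{coro}

For comparison, the direct way to obtain calibration error $\gamma$ is to estimate $V^*$ to accuracy $\gamma/\sqrt T$ and add $\mathcal N(0,1/T)$ noise. Its duration is of order $T/\gamma^2$, and its worst-case regret is of order $\sqrt T/\gamma$.

\section{Discussion}\label{s5}

Nonregularity limits inference on the optimal value when observations are counted, but it costs only a constant factor when regret is counted. The environments that force long experiments are those in which experimentation is nearly free.

These results establish what is possible, and we do not claim that WAIT is ready for practice. It is randomized, its constants are large, and it must control the experiment, so it does not apply to a log that has already been collected. Without truncation its expected duration is infinite in every environment, whereas Theorem \ref{t4} proves this necessary only at a tie. Theorem \ref{t3} accordingly controls the duration in probability. It remains open whether the tail of the duration can adapt to the margin, and whether $S(P)$ can be removed from the bound on expected regret.

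\begin{thebibliography}{99}\small
\bibitem[Beskos et al.(2006)]{beskos} Beskos, A., Papaspiliopoulos, O., Roberts, G.~O. and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{J. R. Stat. Soc. B} 68, 333--382.
\bibitem[Blanchet and Glynn(2015)]{blanchet} Blanchet, J. and Glynn, P.~W. (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. \emph{Winter Simulation Conference}.
\bibitem[Blumenthal(1976)]{blumenthal} Blumenthal, S. (1976). Sequential estimation of the largest normal mean when the variance is known. \emph{Ann. Statist.} 4.
\bibitem[Foster and Rakhlin(2020)]{foster} Foster, D. and Rakhlin, A. (2020). Beyond UCB: optimal and efficient contextual bandits with regression oracles. \emph{ICML}.
\bibitem[Hirano and Porter(2012)]{hirano} Hirano, K. and Porter, J.~R. (2012). Impossibility results for nondifferentiable functionals. \emph{Econometrica} 80, 1769--1790.
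\bibitem[Huber(2013)]{huber17} Huber, M. (2013). An unbiased estimate for the mean of a $\{0,1\}$ random variable with relative error distribution independent of the mean. arXiv:1309.5413.
\bibitem[Huber(2016)]{huber16} Huber, M. (2016). Nearly optimal Bernoulli factories for linear functions. \emph{Combin. Probab. Comput.} 25, 577--591. arXiv:1308.1562.
\bibitem[Kaufmann et al.(2016)]{kaufmann} Kaufmann, E., Capp\'e, O. and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. \emph{J. Mach. Learn. Res.} 17.
\bibitem[Keane and O'Brien(1994)]{keane} Keane, M.~S. and O'Brien, G.~L. (1994). A Bernoulli factory. \emph{ACM Trans. Model. Comput. Simul.} 4, 213--219.
\bibitem[Kitaev(1995)]{kitaev} Kitaev, A. (1995). Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026.
\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore} Lattimore, T. and Szepesv\'ari, C. (2020). \emph{Bandit Algorithms}. Cambridge University Press.
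\bibitem[Luedtke and van der Laan(2016)]{luedtke} Luedtke, A.~R. and van der Laan, M.~J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Ann. Statist.} 44, 713--742.
\bibitem[Nacu and Peres(2005)]{nacu} Nacu, \c{S}. and Peres, Y. (2005). Fast simulation of new coins from old. \emph{Ann. Appl. Probab.} 15, 93--115.
\bibitem[Rhee and Glynn(2015)]{rhee} Rhee, C.-H. and Glynn, P.~W. (2015). Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.} 63, 1026--1043.
\bibitem[Shen et al.(2021)]{shen} Shen, Y., Cai, H. and Song, R. (2021). Doubly robust interval estimation for optimal policy evaluation in online learning. arXiv:2110.15501.
\bibitem[Shi et al.(2020)]{shi} Shi, C., Lu, W. and Song, R. (2020). Breaking the curse of nonregularity with subagging: inference of the mean outcome under optimal treatment regimes. \emph{J. Mach. Learn. Res.} 21.
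\bibitem[Whitehouse et al.(2025)]{softmax} Whitehouse, J., Chen, Q., Austern, M. and Syrgkanis, V. (2025). Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780.
\bibitem[Whitehouse et al.(2026)]{vpi} Whitehouse, J., Brunskill, E. and Syrgkanis, V. (2026). Inference on the value of policy improvement in adaptive experiments. arXiv:2610.15789.
\end{thebibliography}

\appendix
\section{Technical Proofs for Main Results}

A $p$-coin is a Bernoulli variable with mean $p$. We use the following result.

\smallskip\noindent\textbf{Linear factory} \citep[Theorem 1]{huber16}. \emph{Let $c>1$ and $\delta\in(0,1)$ be known. From independent $p$-coins with unknown $p\le(1-\delta)/c$, one can generate a $cp$-coin using at most $9.5c/\delta$ coins in expectation.}

\smallskip
Every call is independent of everything that precedes it. By Wald's identity, the expected total of any nonnegative cost is therefore the expected number of calls times the expected cost of one call. We use this throughout.

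\subsection{Proof of Lemma \ref{l1}}

We express the bias through logarithms of observable means, estimate those logarithms, and exponentiate.

\step1 Put $\omega_k=2^k\omega$ and $X_k=\exp(\ii\omega_kZ_{j(\omega)+k})$. Since $\omega_k\le2^{j(\omega)+k}$, Assumption \ref{a1} gives
\[
\E|X_ke^{-\ii\omega_kV^*}-1|\le1/50 .
\]
Thus $\E X_k=e^{\ii\omega_kV^*}b_k$ with $|b_k-1|\le1/50$. Let $\theta_k=\operatorname{Im}\log b_k$, using the principal logarithm. With primes denoting independent copies, form from independent calls
\[
U_*=X_0\overline{X_0'},\qquad U_k=X_{k+1}\overline{X_k}\,\overline{X_k'} .
\]
The unknown $V^*$ cancels, so $\E U_*=|b_0|^2$ and $\E U_k=b_{k+1}\overline{b_k}^{\,2}$. Each of these variables $U$ satisfies $|U|=1$ and $\E|1-U|\le3/50$. All $\theta_k$ are small, so $\operatorname{Im}\log\E U_k=\theta_{k+1}-2\theta_k$. The series $\sum_{k\ge0}2^{-k-1}(\theta_{k+1}-2\theta_k)$ telescopes to $-\theta_0$. Hence
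\begin{equation}\label{identity}
-\log b_0=-\tfrac12\log\E U_*+\ii\sum_{k\ge0}2^{-k-1}\operatorname{Im}\log\E U_k .
\end{equation}

\step2 Fix one such $U$. A draw of $U$ and a uniform variable give a coin with any one of the means
\[
\tfrac12\E(1-\operatorname{Re}U),\qquad\tfrac12\E(\operatorname{Im}U)_+,\qquad\tfrac12\E(\operatorname{Im}U)_- .
\]
Each mean is at most $3/100$. The linear factory with $c=16$ and $\delta=1/2$ turns these into coins $I_1,I_2,I_3$. Then $D=(I_1-\ii I_2+\ii I_3)/8$ satisfies $\E D=1-\E U$ and $|D|\le1/2$.

Draw $n\ge1$ with probability $2^{-n}$, take independent copies $D_1,\dots,D_n$, and set $L=-2^nD_1\cdots D_n/n$. Then $|L|\le1$ and
\[
\E L=-\sum_{n\ge1}\frac{(1-\E U)^n}{n}=\log\E U .
\]
The expected number of draws of $U$ is at most an absolute constant. Write $L_*$ and $L_k$ for the estimators built from $U_*$ and $U_k$.

\step3 Draw $k\ge0$ with probability $2^{-k-1}$ and set $F=-L_*/2+\ii\operatorname{Im}L_k$. Then $|F|\le2$, and $\E F=-\log b_0$ by \eqref{identity}. Take $m\sim\text{Poisson}(2)$, independent copies $F_1,\dots,F_m$ and a fresh $X_0$. Set
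\[
W_\omega=e^2X_0\prod_{l=1}^m(F_l/2).
\]
Then $|W_\omega|\le e^2<8$ and $\E W_\omega=\E X_0\cdot\exp(\E F)=e^{\ii\omega V^*}$. For $k\ge1$, the procedure $A_{j(\omega)+k}$ is used only when the drawn index is $k-1$ or $k$. Its expected number of calls is therefore at most $C2^{-k}$. \hfill$\square$

\subsection{Proof of Lemma \ref{l2}}

(i) Write $h(v)=\sum_{n\in\mathbb Z}c_ne^{\ii nv}$, where $|c_n|\le8L(1+|n|)^{-3}$. Draw $n$ with probability $q_n\propto(1+|n|)^{-3}$ and return $\operatorname{Re}(c_nW_{n\omega})/q_n$. Here $W_0=1$ and $W_{-\omega}=\overline{W_\omega}$. The result is unbiased and bounded by $CL$. It has scale $\omega$, because $\sum_n|n|q_n<\infty$ and $2^{j(\omega)}\le2^{j(|n|\omega)}\le2|n|2^{j(\omega)}$ for $n\ne0$.

(ii) One estimate gives a coin of mean $\{1-h_P(y)/b\}/2$. Apply the linear factory with factor $2$ and slack $c/b$, and take the complement. This gives an $h_P(y)/b$-coin from at most $19b/c$ estimates in expectation. Propose $y\sim\nu$ and accept according to this coin. The accepted point has the required law, and the expected number of proposals is at most $b/c$. \hfill$\square$

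\subsection{Proof of Lemma \ref{l3}}

We first obtain a pivot at unit scale and then repeatedly halve its error.

\step1 Let $\ell(y)=1/\{4\cosh^2(y/2)\}$ be the logistic density. We have
\[
\ell(y-v)/\ell(y)=\{\cosh(v/2)-\tanh(y/2)\sinh(v/2)\}^{-2}.
\]
This ratio is at least $1/e$ for $|v|\le1$. On $|v|\le2$, it and its first three derivatives in $v$ are bounded uniformly in $y$. Multiply it by a smooth cutoff that equals one on $[-1,1]$ and is supported in $[-2,2]$, and extend it with period $2\pi$. Lemma \ref{l2}, with $\omega=1$ and $\nu(dy)=\ell(y)\,dy$, then produces $V^*+\xi$ with $\xi$ exactly logistic. Choose $l_0\ge1$ such that $\Pr(|\xi|>2^{l_0})\le\rho/2$, and call this draw $Y_{-l_0}$.

\step2 Let $J=\lceil\log_2(1/u)\rceil$. For $l=-l_0,\dots,J-1$, generate
\[
m_l=\lceil1152\log(2^{J-l+2}/\rho)\rceil
\]
conditionally independent signs with mean $\sin\{2^l(V^*-Y_l)\}/8$. Each sign is obtained by randomly rounding a fresh copy of $\operatorname{Im}(e^{-\ii2^lY_l}W_{2^l})/8\in[-1,1]$. Let $\bar\varsigma_l$ be their average, and set
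\[
Y_{l+1}=Y_l+8\cdot2^{-l}\bar\varsigma_l .
\]
Return $Y=Y_J$. The errors $Y_l-V^*$ form a Markov chain whose initial law and transitions are explicit and do not involve $P$. Both are invariant under a change of sign. So $Y-V^*$ has a known symmetric law.

By Hoeffding's inequality, $8\bar\varsigma_l$ differs from its conditional mean by more than $1/3$ with probability at most $2e^{-m_l/1152}\le\rho2^{l-J-1}$. Suppose this does not happen, and that $v=2^l(V^*-Y_l)$ satisfies $|v|\le1$. Then
\[
2^l|Y_{l+1}-V^*|\le|v-\sin v|+1/3\le1/2 .
\]
Induction and a union bound give $|Y-V^*|\le2^{-J}\le u$ with probability at least $1-\rho$.

\step3 The expected number of calls to $A_j$ is at most
\[
C2^{-j}+C_\rho\sum_{l=-l_0}^{\min(j,J-1)}(J-l+1)\,2^{\max(l,0)-j}.
\]
This is at most $C_\rho2^{J-j}$ for $j\ge J$, and at most $C_\rho(J-j+1)$ for $j<J$. Both bounds are at most $C_\rho\log(1+2^{-j}/u)$ after enlarging the constant. \hfill$\square$

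\subsection{Proof of Theorem \ref{t1}}

\step1 We check that step (2) of the algorithm can be carried out. The variable $X=\widetilde Y-\sqrt TV^*=\sqrt T(Y-V^*)+G$ has a known symmetric law. So $H$ is known and even. Because of the Gaussian summand, its first three derivatives are bounded by absolute constants. By Lemma \ref{l3} and \eqref{M}, $\Pr(|X|\le M/2)\ge1-2\rho$. Hence $1-2\rho\le H\le1$ on the support of $\chi$.

Put $I_\chi=\int_{\mathbb R}(1-\chi)\varphi$. Then
\[
1-\int\chi\varphi/H\ge I_\chi-4\rho=(1-\eta)I_\chi,\qquad 0<\int_{-M}^M(1-\chi)\psi\le I_\chi .
\]
Thus $1-\eta\le\lambda\le C_{z,M}$. Together with \eqref{M}, this yields
\begin{equation}\label{floor}
f\ge(1-\eta)\psi,\qquad\psi\ge\varphi(M)>0 .
\end{equation}
Moreover, $f$ and its first three derivatives are bounded independently of $T$. Apply Lemma \ref{l2} with $\omega=\pi\sqrt T/M$, the functions $v\mapsto f(y-Mv/\pi)$, and $\nu$ uniform on $[-M,M)$. This produces $\Theta$.

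\step2 The variables $\Theta$ and $X$ are independent. The error $\sqrt T(\widehat V-V^*)$ is the point of $[X-M,X+M)$ congruent to $\Theta-\sqrt TV^*$ modulo $2M$. Given $X$, its density is $f(y)\I\{X-M\le y<X+M\}$. Its unconditional density is therefore $f(y)H(y)$. This density is even, and by \eqref{f} it equals $\varphi$ on $[-z,z]$. This proves \eqref{exact}.

\step3 Since $u\ge T^{-1/2}$, the calls in step (1) satisfy \eqref{calls}. Step (2) calls $A_j$ only if $2^{-j}\sqrt T\le M/\pi$, and then at most $C_z2^{-j}\sqrt T$ times in expectation. These calls also satisfy \eqref{calls}.

For (a)$\Rightarrow$(b), take $u=2^{-j}/100$ and the median of enough repetitions to make the failure probability at most $1/200$. This gives Assumption \ref{a1}. For the converse, take $T\ge\max(1,u^{-2})$ and note that $2\Phi(1)-1>2/3$. No property of $V^*$ beyond $|V^*|\le1$ has been used. \hfill$\square$

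\subsection{Proof of Lemma \ref{l4}}

Constants in this proof depend on $d$ and $K$.

\step1 Let $\zeta_k=\|g_k-\Lambda_k\beta\|_{\Lambda_k^{-1}}$, so that $|\widehat\mu_k-\mu|\le\zeta_kw_k$. Since $\Lambda_k\succeq I_d$ and $\Lambda_k\succeq\Lambda_{k-1}/2$, we have $w_k\le\min(1,\sqrt2w_{k-1})$. Writing $e_t$ for the noise,
\[
g_k-\Lambda_k\beta=\tfrac12(g_{k-1}-\Lambda_{k-1}\beta)-\tfrac12\beta+\sum_t\phi_te_t .
\]
Therefore $\zeta_k\le\zeta_{k-1}/\sqrt2+1/2+\|\Lambda_k^{-1/2}\sum_t\phi_te_t\|$. Condition on the earlier epochs and on the contexts and actions of epoch $k$. The noises of that epoch are then independent. Each coordinate of $\Lambda_k^{-1/2}\sum_t\phi_te_t$ is $1$-subgaussian, because $\Lambda_k\succeq\sum_t\phi_t\phi_t^\top$. As $\zeta_0\le1$, Minkowski's inequality gives
\begin{equation}\label{zeta}
\sup_k\E(1+\zeta_k)^{24}\le C .
\end{equation}

\step2 For a fresh context $x$, define
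\[
q_k(x)=\sum_aw_k(x,a)^2\{1+\Delta(x,a)/w_k(x,a)\}^{-6}.
\]
We have $s_{k-1}\le\zeta_{k-1}+\Delta/w_{k-1}\le\zeta_{k-1}+\sqrt2\Delta/w_k$. The normalizer of the sampling probabilities lies in $[1,K]$, since a greedy action has $s_{k-1}=0$. So epoch $k$ plays $a$ at $x$ with probability at least
\[
(8K)^{-1}(1+\zeta_{k-1})^{-6}\{1+\Delta(x,a)/w_k(x,a)\}^{-6}.
\]
Given the earlier epochs, the $n=4^k$ features of epoch $k$ are i.i.d. Let $\phi'$ be one more copy and put $w=\|\phi'\|_{\Lambda_k^{-1}}\le1$. The $n+1$ squared norms of these features with respect to $(\Lambda_k+\phi'\phi'^\top)^{-1}$ are exchangeable and sum to at most $d$. The last one equals $w^2/(1+w^2)\ge w^2/2$. So the conditional mean of $w^2$ is at most $2d/n$. It follows that the conditional mean of $q_k(x)$ is at most $16dK(1+\zeta_{k-1})^64^{-k}$. By \eqref{zeta},
\begin{equation}\label{q}
\E q_k(x)\le C4^{-k}.
\end{equation}
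This also holds for $k=0$, since $q_0\le K$.

\step3 Fix $(x,a)$ and an optimal action $a^*$. Put $\Delta=\Delta(x,a)$ and $\bar w=\max\{w_k(x,a),w_k(x,a^*)\}$. Since $s_k(x,a)\ge\Delta/(2\bar w)-\zeta_k$, we have $1+\Delta/\bar w\le2(1+\zeta_k)\{1+s_k(x,a)\}$. So epoch $k+1$ plays $a$ with probability at most $64(1+\zeta_k)^6(1+\Delta/\bar w)^{-6}$. Also,
\[
\Delta^{3/2}(1+\Delta/\bar w)^{-6}\le\{\bar w^2(1+\Delta/\bar w)^{-6}\}^{3/4}\le q_k(x)^{3/4}.
\]
The last inequality uses the summand of $q_k$ for $a$ or for $a^*$, whichever attains $\bar w$. For $t$ in epoch $k+1$, H\"older's inequality with \eqref{zeta} and \eqref{q} gives
\[
\E\Delta(x_t,a_t)^{3/2}\le64K\{\E(1+\zeta_k)^{24}\}^{1/4}\{\E q_k(x)\}^{3/4}\le C4^{-3k/4}.
\]
Since $t\le4^{k+2}$, the lemma follows. \hfill$\square$

\subsection{Proof of Theorem \ref{t2}}

(i) By \eqref{calls}, $\E N_j\le C2^{-j}\sqrt T$. Hence
\[
\E\min(\tau,N)\le\sum_j\E N_j\min(n_j,N)\le C\sqrt T\sum_j\min(2^j,2^{-j}N)\le C\sqrt{TN}.
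\]
The probability of any call with $2^j>y\sqrt T$ is at most $C/y$. The remaining calls have total expected regret at most
\[
C\sum_{2^j\le y\sqrt T}2^j\log(1+2^{-j}\sqrt T)\le C\sqrt T\log(2y).
\]
Markov's inequality gives the second bound.

(ii) Lemma \ref{l4} gives $\E\Delta(x_t,a_t)\le Ct^{-1/2}$, and hence Assumption \ref{a2}. Consider the expected regret of one call to $A_j$ that comes from gaps in $(2^{-m},2^{1-m}]$. It is at most $2^{1-m}n_jp_m$. By Lemma \ref{l4} it is also at most
\[
2^{m/2}\sum_{t\le n_j}\E\Delta(x_t,a_t)^{3/2}\le C2^{(m+j)/2}.
\]
Therefore
\[
\E R\le C\sqrt T\sum_m\sum_j\min\{2^{j-m}p_m,\,2^{-(j-m)/2}\}\le C\sqrt T\sum_mp_m^{1/3}.
\]
For $p_m>0$, the inner sum is bounded by two geometric series that meet at $2^{j-m}=p_m^{-2/3}$.

(iii) With $m$ contexts there are at most $m(K-1)$ positive gaps, which gives the first claim. The third claim follows from $p_m\le Kc2^{(1-m)\alpha}$.

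For the second, every positive gap equals one of at most $K^2$ variables $D=|b_0+b_1^\top x|$ with $L=|b_0|+\|b_1\|>0$. Suppose $\|x\|\le r$. Then $D\le CL$ and $\Pr(D\le uL)\le Cu$, with $C$ depending only on the context law. Indeed, if $|b_0|\ge2r\|b_1\|$, then $D\ge L/C$. Otherwise $\|b_1\|\ge L/C$, and the event is a slab of width at most $Cu$. So $\Pr(2^{-m}<D\le2^{1-m})$ is at most $C2^{-m}/L$, and it vanishes when $2^{-m}\ge CL$. The cube roots of these probabilities have a sum bounded independently of $L$. Subadditivity of the cube root completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{t3}}

Take $\eta=\varepsilon/4$. We change only the way $\Theta$ is drawn. An efficient pilot supplies most of its law, and Lemma \ref{l2} supplies the remainder. It suffices to treat $T\ge T_0(z,\varepsilon,d,K)$, since Algorithm \ref{alg} can be used for smaller $T$.

\step1 We make the coarse pivot cheap. Let $\tau_Y$ be its duration. Lemma \ref{l3} and the computation in Theorem \ref{t2}(i) give $\E\min(\tau_Y,N)\le C\sqrt N/u$, where $C$ depends on $\rho,d,K$ but not on $M$. For large $T$ we have $u=M/(4\sqrt T)$, so
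\[
\Pr(\tau_Y>\eta T)\le4C/(M\sqrt\eta).
\]
Fix $M$ satisfying \eqref{M} and large enough to make this at most $\eta$. Put $\delta=\eta\varphi(M)/2$.

\step2 We define the pilot. Let $\nu>0$ be a constant, chosen in Step 3. By \eqref{zeta}, choose $b$ such that $\Pr_P(\zeta_k>b)\le\nu$ for all $k$ and $P$.

Run the learner of Section \ref{s22} through the last epoch $k$ that ends by time $\eta T$. Let $\widehat\pi$ be greedy for $\widehat\mu_k$. With $\widehat a=\widehat\pi(x)$, define
\[
\Gamma(x)=\max_{a\ne\widehat a}\big[\widehat\mu_k(x,a)-\widehat\mu_k(x,\widehat a)+b\{w_k(x,a)+w_k(x,\widehat a)\}\big]_+\in[0,2b].
\]
On $\{\zeta_k\le b\}$ we have $\Delta(x,\widehat a)\le\Gamma(x)$ for every $x$.

Next play $\widehat\pi$ for $m=\lceil T^{3/4}\rceil$ steps. Let $\bar\Gamma$ be the average of $\Gamma(x_t)$, and let $\widehat\sigma^2$ be the sample variance of the rewards, truncated at $2$. The pilot \emph{abstains} if $\bar\Gamma>\nu/\sqrt T$. Otherwise it \emph{answers}: it plays $\widehat\pi$ for $n=\lceil(\widehat\sigma^2+\eta)T\rceil$ further steps, and returns their average reward $Z$ together with
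\[
v=1-T\widehat\sigma^2/n\in[\eta/3,1].
\]

The pilot takes at most $CT$ steps. Epoch $k+1$ would play $\widehat a$ with probability at least $1/K$, so Lemma \ref{l4} gives
\begin{equation}\label{greedy}
\E\{V^*-V(\widehat\pi)\}\le C/\sqrt T.
\end{equation}
Hence the expected regret of the pilot is at most $C\sqrt T$.

\step3 Define $g_P(y)=\E_P[\I\{\text{pilot answers}\}\,\psi_v(y-\sqrt TZ)]$. We claim that for $T\ge T_0$,
\begin{equation}\label{dom}
g_P(y)\le\psi(y-\sqrt TV^*)+\delta\qquad\text{for all }y\text{ and }P.
\end{equation}
Condition on the data before the last $n$ steps, and let $\sigma^2(\widehat\pi)$ be the variance of a reward under $\widehat\pi$. For $v\ge\eta/3$, the function $\psi_v$ and its first three derivatives are uniformly bounded. The rewards have bounded third moments. Lindeberg's replacement argument therefore shows that the conditional mean of $\psi_v(y-\sqrt TZ)$ is
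\[
\psi_{v'}\{y-\sqrt TV(\widehat\pi)\}+O(T^{3/2}/n^2),\qquad v'=1+T\{\sigma^2(\widehat\pi)-\widehat\sigma^2\}/n\ge v .
\]
Now use $n\ge\eta T$ and $\partial_v\psi_v=\psi_v''/2$. The conditional mean differs from $\psi(y-\sqrt TV^*)$ by at most
\[
C_1\Big[T^{-1/2}+|\widehat\sigma^2-\sigma^2(\widehat\pi)|+\min\big\{1,\sqrt T\,(V^*-V(\widehat\pi))\big\}\Big],
\]
where $C_1$ depends only on $\eta$ and $M$. Set $\nu=\delta/(4C_1)$.

Bounded fourth moments give $\E|\widehat\sigma^2-\sigma^2(\widehat\pi)|\le Cm^{-1/2}$. Suppose $\zeta_k\le b$ and $V^*-V(\widehat\pi)>2\nu/\sqrt T$. Then the conditional mean of $\Gamma(x)$ exceeds $2\nu/\sqrt T$. Its variance is at most $2b$ times its mean. By Chebyshev's inequality, the pilot then answers with probability at most $4b\sqrt T/(m\nu)$, which tends to zero. Altogether,
\[
g_P(y)\le\psi(y-\sqrt TV^*)+C_1\{3\nu+o(1)\}
\]
uniformly in $y$ and $P$. This proves \eqref{dom}.

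\step4 We draw $\Theta$ as follows. Run the pilot once. If it answers, then with probability $1-2\eta$ set $\Theta=\sqrt TZ+\sqrt vG'$ modulo $2M$, where $G'$ is an independent standard normal variable. This branch contributes the subdensity $(1-2\eta)g_P$.

In all other cases, use fresh data to draw $\Theta$ from the density proportional to
\[
h_P(y)=f(y-\sqrt TV^*)-(1-2\eta)g_P(y).
\]
By \eqref{floor} and \eqref{dom}, $h_P\ge\eta\varphi(M)-\delta=\delta$. Lemma \ref{l2}(i) and one fresh pilot give a bounded unbiased estimate of $h_P(y)$, so Lemma \ref{l2}(ii) applies. This branch is entered with probability exactly $\int_{-M}^Mh_P$. Hence $\Theta$ has density $f(y-\sqrt TV^*)$, and $z$-exactness follows as in Theorem \ref{t1}.

The bound \eqref{calls} still holds with a new constant, and the expected number of pilots is bounded. The pilots add at most $C\min(T,N)\le C\sqrt{TN}$ to $\E\min(\tau,N)$, and their total expected regret is at most $C\sqrt T$. The stated cost bounds follow.

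\step5 Let $P$ be tie-free, and let $\Delta_{\min}(x)>0$ be the smallest gap of a suboptimal action. We show that the pilot answers with probability tending to one.

Fix $b'\ge b$ and work on $\{\zeta_k\le b'\}$. Suppose $\Gamma(x)>0$, with the maximum attained at $a$. Let $\bar w$ be the largest width $w_k(x,\cdot)$ among $a$, $\widehat a$ and the optimal action. Then $\Gamma(x)\le2b\bar w$ and $\widehat\mu_k(x,\widehat a)-\widehat\mu_k(x,a)\le2b\bar w$. So each of these three actions has gap at most $4b'\bar w$, and thus $q_k(x)\ge\bar w^2(1+4b')^{-6}$. At least one of $a$ and $\widehat a$ is suboptimal, so $\Delta_{\min}(x)\le4b'\bar w$. By the Cauchy--Schwarz inequality and \eqref{q},
\[
\E[\Gamma(x)\I\{\zeta_k\le b'\}]\le C\{\E q_k(x)\}^{1/2}\Pr\{\Delta_{\min}(x)\le Cq_k(x)^{1/2}\}^{1/2}=o(T^{-1/2}).
\]
By Markov's inequality, the probability of abstaining is at most $\Pr(\zeta_k>b')+o(1)$. Since $b'$ is arbitrary, \eqref{zeta} shows that it tends to zero.

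By \eqref{greedy} and $\Delta_{\min}>0$, the probability that $\widehat\pi(x)$ is suboptimal also tends to zero. Hence $\sigma^2(\widehat\pi)$ and $\widehat\sigma^2$ converge to $\sigma_*^2$ in probability. With probability at least $1-3\eta-o(1)$, the first branch of Step 4 is taken and
\[
\tau\le\eta T+\eta T+m+n\le(\sigma_*^2+4\eta)T .
\]
Since $4\eta=\varepsilon$, the theorem follows. \hfill$\square$

\subsection{Proof of Theorem \ref{t4}}

Throughout, let $\mathcal E=\{\widehat V\le1/2\}$.

(i) Put $h=1/(2\sqrt N)$, and let $P_\pm$ have means $(1/2\pm h,1/2\mp h)$. Both have optimal value $1/2+h$. Since $\Phi(-y)\le1/2-y/3$ on $[0,1]$,
\[
P_0(\mathcal E)\ge1/2-\gamma,\qquad P_\pm(\mathcal E)\le1/2-h\sqrt T/3+\gamma .
\]
The likelihood ratios of the stopped data with respect to $P_0$ are $L_\pm=\prod_{t\le\tau}(1\pm2h\varsigma_t)$. Here $\varsigma_t=1$ for a success on the first arm or a failure on the second, and $\varsigma_t=-1$ otherwise. Thus
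\[
\tfrac12(L_++L_-)\ge(L_+L_-)^{1/2}=(1-4h^2)^{\tau/2}\ge1-\min(1,\tau/N).
\]
It follows that
\[
h\sqrt T/3-2\gamma\le\E_{P_0}\big[\I_{\mathcal E}\{1-(L_++L_-)/2\}\big]\le\E_{P_0}\min(1,\tau/N).
\]
Multiplying by $N$ gives the first claim. For the second, take $N=T/(24\gamma)^2$ if $\gamma>0$, and let $N\to\infty$ if $\gamma=0$.

(ii) For $0<h\le1/4$, let $P$ and $P'$ have means $(1/2,1/2-h)$ and $(1/2,1/2+h)$. Write $\mathrm{kl}$ for the Bernoulli divergence. For an almost surely finite stopping time, \citet[Lemma 1]{kaufmann} show that $\mathrm{kl}\{P(\mathcal E),P'(\mathcal E)\}$ is at most the sum over arms of the expected number of pulls under $P$ times the divergence for that arm. Here only the second arm contributes, and $\mathrm{kl}(1/2-h,1/2+h)\le22h^2$. Therefore
\begin{equation}\label{kl}
22h\,\E_PR\ge\mathrm{kl}\{P(\mathcal E),P'(\mathcal E)\}.
\end{equation}
Take $h=T^{-1/2}$. Then $P(\mathcal E)-P'(\mathcal E)\ge1/3-2\gamma\ge1/4$. By Pinsker's inequality, the right side of \eqref{kl} is at least $1/8$.

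(iii) Take $h=z/\sqrt T$ in \eqref{kl}. Exactness makes the right side equal to $-\frac12\log\{4\Phi(z)\Phi(-z)\}$. The quantity $4\Phi(z)\Phi(-z)$ is the standard Gaussian measure of the complement of $[-z,z]^2$. It is at most $e^{-z^2/2}$, the measure of the complement of the inscribed disc. Hence $\E_PR\ge z^2/(88h)=z\sqrt T/88$. The final claim is the case $z=\sqrt T/4$. \hfill$\square$

\subsection{Proof of Corollary \ref{c1}}

The lower bounds are Theorem \ref{t4}(i) and (ii). For $\gamma=0$, use WAIT. For $\gamma>0$, run WAIT for at most $N=\lceil C^2T/\gamma^2\rceil$ steps, with $C$ from Theorem \ref{t2}(i), and output zero if it has not finished. The output changes with probability at most $C\sqrt{T/N}\le\gamma$. The expected duration is at most $C\sqrt{TN}=O(T/\gamma)$. Truncation cannot increase the regret, so Theorem \ref{t2}(ii) completes the proof. \hfill$\square$

\end{document}
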